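# Adding Deep Cuts in Subquadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to keep a strictly feasible point for a growing system of linear inequalities in $m$ box-bounded variables, using $m^{1.68}$ amortized operations per inequality, up to logarithmic factors. The cuts may be dense, arbitrarily deep, and chosen after seeing the earlier points. The method is randomized, works in exact real arithmetic, and may stop once no ball of a prescribed radius is left.

## 1 Overview

- The cost of restarting after a cut
- A least squares center that tolerates noise
- Probing the center without computing it
- The total work
- Variants for optimization and for separation oracles
- Conclusions

## 2 Introduction

- Mitchell, Andersen, Roos and Terlaky [12] restart an interior point method after a cut with normal $a$ by moving along $-(AD^2A^T)^{-1}a$, where $A$ is the constraint matrix and $D$ a diagonal scaling. Their analysis, like that of Goffin, Luo and Ye [6], concerns central cuts.
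- Their experiments expose two costs. Very **deep cuts** spoil the warm start, and the master problem becomes **dense**.
- In the dense case one restart direction costs $m^2$ operations, even when the inverse is available. We ask whether a cut can be absorbed for **less than the price of one matrix-vector product**.

### The problem

- Constraints $a_i^Ty\le c_i$, with $0\ne a_i\in\Re^m$, arrive one at a time. There are at most $n$ of them, and $n$ is known. The first $2m$ describe the box $-e\le y\le e$, where $e$ is the vector of ones.
- Let $s_i(y):=c_i-a_i^Ty$. Let $C$ be the set of points of the box that satisfy the constraints received so far. Fix $0<\epsilon\le1$.
- After each arrival we must **output a point** that strictly satisfies all constraints received, or stop and **report** that $C$ contains no ball of radius $\epsilon$.
- Each constraint may depend on all earlier outputs, as it does in a cutting plane method.
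- Real arithmetic operations, comparisons, square roots and standard normal samples have unit cost. The notation $\tilde O$ hides a fixed power of $\ln(n/\epsilon)$.

### Main result

**The problem can be solved with probability at least $1-n^{-3}$ using $\tilde O(m^{1.68})$ amortized operations per constraint** (Theorem 5). In particular, $O(m)$ dense cuts cost $\tilde O(m^{2.68})$ in total.

### Earlier work

- The fastest cutting plane methods [8, 10, 13] make $\tilde O(m)$ oracle calls and do $\tilde O(m^2)$ work per call. Checking all stored constraints at each call solves our problem with $\tilde O(m^2)$ amortized operations per constraint. We know of no earlier bound $O(m^{3-\delta})$, with $\delta>0$, for $O(m)$ dense cuts.
- Static linear programming is subcubic [3, 5, 17], but those methods need all constraints in advance.
- Fast dynamic methods exist for packing and covering programs, with polynomial dependence on the inverse accuracy [2].
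- There are reasons to expect a quadratic barrier. Jiang, Lee, Song and Wong [8] conjecture that convex feasibility with an oracle needs cubic time. Jiang, Peng and Weinstein [9] show that maintaining a highly accurate least squares solution under row insertions needs $m^{2-o(1)}$ amortized time, assuming the online matrix-vector conjecture.

### The approach

- We move a center $y$ along restart directions, but we do not compute it after each cut.
- We output a random point $\hat y$. It can be far from $y$, yet its error is small along every normal chosen **before** it was drawn. A later cut aimed at the error is answered by drawing again.
- Drawing again needs many fresh Gaussian vectors, which would be too expensive. Only a low rank part of the used vectors has been exposed, so they can be **renewed** cheaply.

Several ingredients are borrowed:

- Weakening new cuts, resetting terms whose slack has grown, and dropping terms of low leverage follow Atkinson and Vaidya [1].
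- Delayed low rank updates follow [5, 14].
- Tolerance of coordinatewise small random errors appears in the static methods [5, 11].
- Formulas (7) and (8) are a form of the ensemble Kalman update [4].

## 3 A center that tolerates noise

Write $\|a\|_M:=\sqrt{a^TMa}$, and fix $\beta:=10^{-4}$.

- A **term** is an affine function $r(z)=\text{const}-v^Tz$, where $v$ is a multiple of some $a_i$. It is **valid** if $r\le1$ on $C$. Validity persists as $C$ shrinks.
- We keep a list $W$ of terms, and define
$$F(z):=\frac{\|z\|^2}{m}+\sum_{r\in W}r(z)^2,\qquad H:=\frac Im+\sum_{r\in W}vv^T.$$
- The **center** $y$ is the minimizer of $F$. Let $\Phi:=F(y)$ and $\|a\|_*:=\|a\|_{H^{-1}}$. Every term has $\|v\|_*\le1$.
- A **probe** returns a point $\hat y$ and a seminorm $\nu$. It is **accurate for $a$** if
$$|a^T(\hat y-y)|\le\beta\|a\|_*,\qquad 0.9\|a\|_*\le\nu(a)\le1.1\|a\|_*.\tag{1}$$

Probes are constructed in Section 4. There are three **operations** on $W$, and each refers to the latest probe.

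- **Add** constraint $i$: append the term
$$r(z):=1-\beta\,\frac{s_i(z)+\max\{0,-s_i(\hat y)\}}{\nu(a_i)}.$$
- **Relax** a term $r$: with $\rho:=r(\hat y)$, replace it by $3\rho+(r-\rho)/3$.
- **Drop** a term: delete it.

A constraint may be added many times. This is how a deep cut is absorbed.

### The algorithm

The limit $K$ is fixed in Theorem 2.

1. **Start** with $W=\emptyset$.
2. **Receive** a constraint $i$, and probe. If $s_i(\hat y)\ge\nu(a_i)$, **output** $\hat y$ and repeat this step. Otherwise add $i$.
3. If more than $K$ operations have been made, **STOP** and report that no ball is left. Otherwise probe.
4. Let $R$ be the set of terms with $r(\hat y)<0.24$. If $R\neq\emptyset$, probe a second time, **relax** every term of $R$, and go to Step 3.
5. If a previously relaxed term has $r(\hat y)\le1.1$ and $\nu(v)\le\beta$, **drop** one such term and go to Step 3.
6. If a received constraint has $s_i(\hat y)<\nu(a_i)$, **add** one such constraint and go to Step 3.
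7. **Output** $\hat y$ and go to Step 2.

A **move** is one add, one drop, or the relaxation of a whole set $R$. The last counts as $|R|$ operations. Primes denote quantities after a move.

A run is **accurate** if:

- every probe is accurate for all normals $a_i$ received so far, and
- the second probe in Step 4 is also accurate for $(H-H')H'^{-1}v$, for every term of $W$.

In Step 4 the matrix $H'$ is determined by $R$. So all these vectors are fixed before the probe concerned.

### The effect of one move

**Theorem 1** *In an accurate run, after every move all terms are valid and have value at least $0.239$ at the center. A move of $j$ operations has $\|y'-y\|_{H'}\le3\beta j$. The change $\Phi'-\Phi$ is at least $0.99$ for an add, at least $-1.22$ for a drop, and at least $0.45j$ for a relaxation.*

*Proof.* We use induction. By (1), every term has $|r(\hat y)-r(y)|\le\beta$.

*Adds and drops.* Let $\tau:=\|v\|_*^2$ for the term concerned. The Sherman–Morrison formula gives, with upper signs for an add,
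$$y'-y=\pm\frac{r(y)H^{-1}v}{1\pm\tau},\qquad \Phi'-\Phi=\pm\frac{r(y)^2}{1\pm\tau},\qquad \|y'-y\|_{H'}^2=\frac{r(y)^2\tau}{1\pm\tau}.$$
In both cases $\sqrt\tau\le\beta/0.9$. An added term is valid and has $1-2\beta\le r(y)\le1+\beta$. A dropped term has $0<r(y)\le1.1+\beta$. This gives the bounds on $\Phi'-\Phi$ and on $y'-y$.

Before either move, $W$ is empty or Step 4 has found $R=\emptyset$ for this same $W$. So all terms had $r(y)\ge0.24-\beta$. The surviving ones change by at most $3\beta$.

*Relaxations.* Let $\hat y$ be the second probe. Each $r\in R$ has $0.239\le r(y)\le0.24+\beta$, so $0.238\le\rho\le1/4$. On $C$ the relaxed term is at most $(1+8\rho)/3\le1$, so it is valid.

Expanding the squares gives
$$F'(z)=F(z)+8\sum_{r\in R}\rho^2-\|z-\hat y\|^2_{H-H'},\qquad H-H'=\frac89\sum_{r\in R}vv^T.$$
Hence
$$y'-y=H'^{-1}(H-H')(y-\hat y).\tag{2}$$
We have $H/9\preceq H'\preceq H$ and $\|y-\hat y\|^2_{H-H'}\le\beta^2j$. So $\|y'-y\|_{H'}^2\le8\beta^2j$, and
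$$\Phi'=F'(y)-\|y'-y\|_{H'}^2\ge\Phi+(8\cdot0.238^2-9\beta^2)j\ge\Phi+0.45j.$$

For any term of $W$ we have $\|(H-H')H'^{-1}v\|_*\le8\|v\|_*\le8$. By (2) and accuracy, $|v^T(y'-y)|\le8\beta$, however large $R$ is. So terms outside $R$ have $r(y')\ge0.24-9\beta>0.239$, and the relaxed terms have value above $0.7$. ∎

### The number of operations

**Theorem 2** *Let $K:=\lceil \kappa\,m\ln(2m/\epsilon)\rceil$, where $\kappa$ is a large enough absolute constant. In an accurate run every output is strictly feasible, and the algorithm stops only if $C$ contains no ball of radius $\epsilon$.*

*Proof.* At the time of an output, every constraint has passed the test $s_i(\hat y)\ge\nu(a_i)$ at some probe since the last move. So $s_i(y)\ge(0.9-\beta)\|a_i\|_*$. The output then has slack at least $(0.9-2\beta)\|a_i\|_*>0$.

Now suppose that $C$ contains a ball of radius $\epsilon$ with center $z$. Validity gives $r(z)\le1-\epsilon\|v\|$ for every term. The center satisfies $y/m=\sum r(y)v$, so
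$$\sum r(y)r(z)=\sum r(y)^2-y^T(z-y)/m.$$
Since $r(y)>0$ and $\|z\|^2\le m$, it follows that
$$\sum_{r\in W}r(y)(r(y)-1)+\epsilon\sum_{r\in W}r(y)\|v\|+\frac{\|y\|^2}{2m}\le\frac12.\tag{3}$$
This also holds at all earlier times.

*The number of operations is $O(|W|+1)$.* From (3) and $t(t-1)\ge(t^2-1)/2$ we get $\Phi\le|W|+1$.

Let there have been $N_a$ adds, $N_r$ relaxations of terms and $N_d$ drops, with sum $N$. Every dropped term was added and relaxed, so $N_d\le\min\{N_a,N_r\}$. Initially $\Phi=0$. Theorem 1 gives
$$|W|+1\ge\Phi\ge0.99N_a+0.45N_r-1.22N_d\ge N/20.\tag{4}$$

*The list is short.* Consider $W$ just before the last add. Step 5 found nothing to drop, so every term is of one of three kinds.

- **Terms with $r(y)>1.09$.** If there are $g$ of them, (3) gives $0.098g-(|W|-g)/4\le1/2$. So $g\le0.72|W|+2$.
- **Terms with $\|v\|_*>\beta/1.1$.** There are $O(m)$ of them, because $\sum\|v\|_*^2\le m$.
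- **Terms never relaxed.** Suppose there are $f$ of them. Each had $\|v\|_*\ge\beta/1.1$ when it was added, and the earlier ones were then present and unchanged. Summing over these terms only,
$$(1+\beta^2/1.21)^f\le\det\Big(I+m\sum vv^T\Big)\le\Big(1+\sum\|v\|^2\Big)^m.$$
By (3) and $r(y)\ge0.239$ we have $\sum\|v\|\le2(|W|+2)/\epsilon$. So $f=O(m\ln((|W|+2)/\epsilon))$.

Together these give $|W|=O(m\ln((|W|+2)/\epsilon))$, and hence $|W|=O(m\ln(2m/\epsilon))$. The present list is longer by at most one. By (4), $N\le K$ if $\kappa$ is large enough. ∎

## 4 Probing the center without computing it

Let $T:=\lceil m^{0.321}\rceil$. Divide the run into **periods**. A period ends with the first move that brings its number of operations to $T$ or more.

- Let $F_0,H_0,y_0$ be the data at the start of the period, and let $P:=H_0^{-1}$.
- Terms added during the period are **new**. The others are **old**. Relaxation does not change this status.
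- Let $\bar F$ be $F$ without the new terms, with matrix $\bar H$ and minimizer $\bar y$.

Old terms are only relaxed or dropped. So at any probe $\bar H=H_0-VV^T$, where $V$ has fewer than $T$ columns, each a multiple of the normal of a changed old term. Thus
$$\bar P:=\bar H^{-1}=P+\Gamma,\qquad\Gamma:=PV(I-V^TPV)^{-1}V^TP\succeq0.\tag{5}$$

Let the columns of $B$ be the vectors $v$ of the new terms, and let $d$ list the values of these terms at $\bar y$. Then $H=\bar H+BB^T$, and
$$y=\bar y+\bar Pw,\qquad w:=BM^{-1}d,\qquad M:=I+B^T\bar PB.\tag{6}$$

The columns of $PV$ will be stored in advance. The obstacle is $PB$, which costs $m^2$ per column.

**Lemma 1** *If the run has been accurate so far, then $\|w\|_P\le2T$ at the next probe.*

*Proof.* By (6), $w=\frac12\nabla\bar F(y)$, which is zero at the start of the period. A move of $j$ operations changes $w$ by
$$\bar H'(y'-y)+\tfrac12\nabla(\bar F'-\bar F)(y).$$
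Since $\bar H'\preceq H_0$ and $\bar H'\preceq H'$, the first part has $P$-norm at most $\|y'-y\|_{H'}\le3\beta j$.

The second part is a sum of at most $j$ multiples of vectors $v$ of old terms, and these have $\|v\|_P\le1$. The coefficient is at most $1.1+\beta$ in absolute value for a drop, and at most $\beta$ for a relaxation. So each operation contributes at most 2. ∎

### The probe

Let $\Lambda:=\lceil\ln(6n^3(n+2K+2)^2)\rceil=\tilde O(1)$. For a large enough absolute constant $\kappa'$, put
$$q:=\lceil\kappa'T^2\Lambda\rceil,\qquad p:=\lceil\kappa'\Lambda\rceil.$$

A **block** is an $m\times q$ matrix $Z$. It is **fresh** if, given the past, its columns are independent $N(0,P)$ vectors. Each probe uses one fresh block in place of $P$. Define
$$\hat P:=ZZ^T/q+\Gamma,\qquad\hat M:=I+B^T\hat PB,\qquad \hat y:=\bar y+\hat PB\hat M^{-1}d.\tag{7}$$

For $l=1,\dots,p$, draw independently two standard normal vectors $g_l,g_l'$ and a vector $\gamma_l\sim N(0,\Gamma)$. Put $\zeta_l:=Zg'_l/\sqrt q+\gamma_l$, and
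$$\xi_l:=\zeta_l+\hat PB\hat M^{-1}(g_l-B^T\zeta_l),\qquad\nu(a)^2:=\frac1p\sum_{l=1}^p(a^T\xi_l)^2.\tag{8}$$
The matrices $\Gamma$ and $\hat P$ are kept in factored form.

We use the standard concentration bound for Gaussian covariance matrices [16, Theorem 4.6.1]. Let $E:=ZZ^T/q-P$, and fix a subspace of dimension $h\le q-\Lambda$. With probability at least $1-2e^{-\Lambda}$, all $x,x'$ in that subspace satisfy
$$|x^TEx'|\le O\big(\sqrt{(h+\Lambda)/q}\big)\,\|x\|_P\|x'\|_P.\tag{9}$$

**Theorem 3** *Assume that $Z$ is fresh and $\|w\|_P\le2T$. For every vector $a$ fixed in advance, the probe is accurate for $a$ with probability at least $1-6e^{-\Lambda}$.*

*Proof.* Let $\tilde a:=\bar HH^{-1}a$. Since $P\preceq\bar P$ and $\bar H\preceq H$, we have $\|\tilde a\|_P\le\|a\|_*$.

Apply (9) twice:

- On the span of $\tilde a$ and $w$ it holds with a factor $\theta_1=O(1/(\sqrt{\kappa'}\,T))$.
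- On the span of $a$, $\tilde a$ and the columns of $B$ it holds with a factor $\theta=O(1/\sqrt{\kappa'T})$.

*The point.* Let $\hat w:=B\hat M^{-1}d$. Since $\hat M=M+B^TEB$,
$$\hat w-w=-BM^{-1}B^TE\hat w.\tag{10}$$
Because $M\succeq B^TPB$, the map $x\mapsto BM^{-1}B^TPx$ does not increase the $P$-norm. Its values lie in the range of $B$. Multiplying (10) by $x^TP$ and using (9) therefore gives $\|\hat w-w\|_P\le\theta\|\hat w\|_P$. Hence $\|\hat w-w\|_P\le2\theta\|w\|_P$.

By (6), (7), (10) and the Woodbury formula,
$$\hat y-y=E\hat w+\bar P(\hat w-w)=(I-\bar PBM^{-1}B^T)E\hat w=H^{-1}\bar HE\hat w.$$
Therefore
$$|a^T(\hat y-y)|\le|\tilde a^TEw|+|\tilde a^TE(\hat w-w)|\le(\theta_1+2\theta^2)\,2T\,\|a\|_*.$$
This is at most $\beta\|a\|_*$ when $\kappa'$ is large.

*The seminorm.* Given $Z$, the vectors $\xi_l$ are independent and normal, with mean zero and covariance $\hat P-\hat PB\hat M^{-1}B^T\hat P$. So the variance of $a^T\xi_l$ is
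$$\min_x\ \|a-Bx\|_{\hat P}^2+\|x\|^2.$$
With $\bar P$ in place of $\hat P$, this minimum equals $\|a\|_*^2$. By (9) and $\Gamma\succeq0$, the two objectives agree within a factor $1\pm\theta$.

With probability at least $1-2e^{-\Lambda}$, the average of the $p$ squares is within a factor $1\pm O(1/\sqrt{\kappa'})$ of the variance. This gives the second part of (1). ∎

### Renewing the blocks

A used block cannot simply be used again, since later cuts depend on it. (See [7] for adaptive attacks on linear sketches.) Generating $T$ blocks from nothing would need $Tq\ge T^3$ products with $P$. We need only $\tilde O(T)$.

- By (7) and (8), a probe reads $Z$ only through $B^TZ$ and $p+1$ products $Zu$. The vectors $u$ are determined by the past, $B^TZ$ and the other random draws of the probe.
- Let the columns of $U$ be an orthonormal basis for the span of these vectors $u$. For an unused block, $B$ and $U$ are empty.
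- Formally, the **past** consists of the constraints received, the other random draws of the probes, and all products $B^TZ$ and $ZU$ read so far. It determines all decisions and outputs.

Let $S$ have independent columns, and let $H_1=H_0+SDS^T$ be positive definite, for some symmetric $D$. Put
$$P_1:=H_1^{-1},\qquad \Pi:=I-PS(S^TPS)^{-1}S^T.$$
We **renew** a block by setting
$$Z^+:=\Pi\big(Z(I-UU^T)+YU^T\big)+P_1SG.\tag{11}$$
Here $Y$ has at most $p+1$ columns, drawn from $N(0,P)$. The matrix $G$ has $q$ columns, drawn from $N(0,(S^TP_1S)^{-1})$. All draws are independent, and they do not become part of the past.

**Theorem 4** *Suppose that some blocks were independent and fresh for $P$, and that each has since been used at most once, with the range of its $B$ contained in the range of $S$. Then the renewed blocks are independent and fresh for $P_1$.*

*Proof.* For each block, $B$ was chosen before the block was read, and $U$ depends on the block only through $B^TZ$. Later events, including the choice of $S$, depend on it only through $B^TZ$ and $ZU$. So, given the past, the blocks are independent. Each has its original law conditioned on the values of $B^TZ$ and $ZU$, with $B$, $U$ and $S$ regarded as fixed.

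Under the original law, $\Pi Z(I-UU^T)$ is uncorrelated with $ZU$. It is also uncorrelated with $B^TZ$, because $\Pi PB=0$. These matrices are jointly Gaussian, so the conditioning does not change the law of $\Pi Z(I-UU^T)$.

The first summand of (11) thus has independent centered normal columns with covariance
$$\Pi P\Pi^T=P-PS(S^TPS)^{-1}S^TP=Q(Q^TH_0Q)^{-1}Q^T,$$
where the columns of $Q$ form a basis for the null space of $S^T$.

Since $Q^TH_0Q=Q^TH_1Q$, this covariance also equals $P_1-P_1S(S^TP_1S)^{-1}S^TP_1$. The second summand of (11) supplies the rest of $P_1$. ∎

## 5 The total work

We use two bounds on rectangular matrix multiplication [15]. Each holds for any ordering of the three dimensions.

- **(M1)** A product with dimensions $t,t,t^{0.321}$ takes $t^{2+o(1)}$ operations.
- **(M2)** A product with dimensions $t,t,t^{1/2}$ takes $O(t^{2.05})$ operations.

Below, $k\ge2m$ bounds the number of constraints received. Recall that $K=\tilde O(m)$, $q=\tilde O(T^2)$ and $T^3=O(m)$.

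### What is stored

- The terms, and the data $F_0$, $P$ and $y_0$ of the period.
- An **output supply** of $T$ blocks, for the probes in Step 2.
- A **pricing supply** of $2T$ blocks, for the probes in Steps 3 and 4. At most two such probes occur between consecutive moves, so this supply lasts for a period.
- A **dictionary** with $\tilde O(m)$ columns. These are $y_0$, the columns of the pricing supply, and $Pa_i$ for each constraint $i$ used in an add before the current period.
- A **table** of the inner products of the normals $a_i$ with the dictionary columns. Arriving normals are entered in groups of $T$. By (M1), a group costs $\tilde O(m^{2+o(1)})$.

Initially $P=mI$, so setting up costs $\tilde O(m^2)$.

### Making a probe

- The product $B^TZ$ has dimensions at most $T,m,q$. Split it into $\tilde O(m/T^2)$ products with dimensions $T,T^2,T^2$. By (M2) it costs $\tilde O(mT^{2.1})$.
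- The columns of $PV$ come from the dictionary. The products $V^TPV$ and $B^TPV$ cost $O(mT^2)$.
- We have $\bar y=y_0-\frac12\bar P\nabla(\bar F-F_0)(y_0)$. This gradient lies in the range of $V$. So $\bar y-y_0$ is a combination of the columns of $PV$, found from (5).
- Forming and factoring the small matrices costs $\tilde O(T^4)$. Forming $d$, $\hat y$ and all $\xi_l$ costs $\tilde O(mT^2)$.

So a probe costs $\tilde O(mT^{2.1})$.

### Pricing

- Step 2 evaluates only the arriving constraint, at cost $\tilde O(m)$. The earlier constraints are covered by Theorem 2.
- In Steps 3–6, each of $\hat y,\xi_1,\dots,\xi_p$ is a known combination of $\tilde O(T^2)$ dictionary columns. The table gives all $s_i(\hat y)$ and $\nu(a_i)$ in $\tilde O(kT^2)$ operations.
- Fewer than $T$ normals are missing from the table, and they are evaluated directly. The values $r(\hat y)$ and $\nu(v)$ follow from those of the constraints.

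### Ending a period

Split the operations of the period into groups of at most $T$. Let the first group contain all operations that precede the last move.

Process the groups in order. For each, let the columns of $S$ be a basis for the span of the normals involved. The matrix of the quadratic then changes by $SDS^T$ for some $D$, and it stays positive definite.

1. Compute $PS$. Obtain $P_1$ from the Woodbury formula, and compute the new minimizer.
2. Renew both supplies by (11). The columns of the matrices $Y$ are generated together as $P(g/\sqrt m+\sum g_rv)$. Here $g$ and the scalars $g_r$ are standard normal, and the sum is over the terms that define $P$.
3. Update the dictionary and the table.

Every matrix $B$ of the period has its range inside that of the first $S$. For later groups all blocks are unused. So Theorem 4 applies each time.

There are $\tilde O(T)$ columns in all the matrices $Y$ and $U$ together. So $P$, the supplies and the dictionary change by matrices of rank $\tilde O(T)$, given in factored form, and the dictionary gains at most $T$ columns. The required products have dimensions $\tilde O(m),m,\tilde O(T)$, in some order. The table needs $\tilde O(k/m)$ further products of this size. By (M1), a group costs $\tilde O(km^{1+o(1)})$.

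If the output supply runs out during a period, we renew it alone. We take $D=0$ and let $S$ span the normals added so far in the period. This supply is not in the dictionary, so the table is untouched and the cost is $\tilde O(m^{2+o(1)})$.

### The main theorem

**Theorem 5** *Let at most $n$ constraints in $\Re^m$ arrive one at a time, beginning with the $2m$ box constraints. Each may depend on the earlier outputs. For every $k\ge2m$, the algorithm processes the first $k$ constraints in*
$$k\,m^{1.68}\,(\ln(n/\epsilon))^{O(1)}$$
*operations, up to a constant factor, in the arithmetic model of Section 2. With probability at least $1-n^{-3}$, every output strictly satisfies all constraints received, and the algorithm stops only if $C$ contains no ball of radius $\epsilon$.*

*Proof.* By Theorem 4, every probe uses a fresh block. There are at most $K+1$ moves, and so at most $n+2K+2$ probes. Each probe must be accurate for at most $n+K$ vectors, all fixed before it is made.

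If the earlier probes were accurate, Lemma 1 and Theorem 3 bound the failure probability by $6e^{-\Lambda}$ for each vector. By the choice of $\Lambda$, the run is accurate with probability at least $1-n^{-3}$. Theorem 2 then gives correctness.

Every run, accurate or not, has $O(K)$ operations on $W$, since its last move involves at most $K$ terms. Table 1 lists the work.

| Task | Number of times | Cost each time |
|---|---|---|
| Making a probe | $k+O(K)$ | $\tilde O(mT^{2.1})$ |
| Pricing all constraints | $O(K)$ | $\tilde O(kT^2)$ |
| Processing a group at the end of a period | $O(K/T)$ | $\tilde O(km^{1+o(1)})$ |
| Entering $T$ normals, or renewing the output supply alone | $O(k/T)$ | $\tilde O(m^{2+o(1)})$ |

Table 1: **Work for the first $k$ constraints**

The total is
$$\tilde O\big(k\,(mT^{2.1}+m^{2+o(1)}/T)\big)=\tilde O\big(k\,(m^{1.6741}+m^{1.679+o(1)})\big)=\tilde O(km^{1.68}).$$
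∎

## 6 Two variants

### Keeping a nearly optimal point

Let $0\ne b\in\Re^m$ with $\|b\|_1\le1$, and let $1/n\le\eta\le1$.

**Corollary 1** *With $\tilde O(m^{1.68}/\eta)$ amortized operations per constraint, and with probability at least $1-4n^{-2}$, the problem of Section 2 can be solved so that every output satisfies*
$$b^T\hat y\ge b^Tz-\eta-\epsilon$$
*for every center $z$ of a ball of radius $\epsilon$ in $C$.*

*Proof.* Run the algorithm with the extra constraint $b^Ty\ge\lambda$, starting with $\lambda=1$. When a run stops, lower $\lambda$ by $\eta$ and insert all constraints into a new run. If a run with $\lambda\le-1$ stops, the extra constraint was redundant, and we report that no ball is left.

Every center has $b^Tz\le1$. Once the run at level $\lambda+\eta$ has stopped, every center has $b^Tz<\lambda+\eta+\epsilon$. This gives the inequality. There are at most $2/\eta+2\le4n$ runs. ∎

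### Working with a separation oracle

Suppose that a convex subset of the box is given by an oracle. At a query point the oracle either accepts or returns a batch of valid cuts, one of which has nonpositive slack there.

Such an oracle might keep cutting off the random outputs without ever moving the center. To prevent this, we make every $T$-th query at the exact center $y$.

**Corollary 2** *Suppose that each batch has at most $J$ cuts, and take $n:=2m+JT(K+1)$. With probability at least $1-n^{-3}$, the method finds a point of the set, or correctly reports that the set contains no ball of radius $\epsilon$, within $O(m^{1.321}\ln(2m/\epsilon))$ calls, and every query strictly satisfies all earlier cuts. The amortized work is $\tilde O(m^{1.68})$ per constraint, counting those of the box.*

*Proof.* Computing $PB$ by (M1), and then $y$ by (6), costs $\tilde O(m^{2+o(1)})$ once in $T$ calls. The proof of Theorem 2 shows that $y$ is strictly feasible.

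If $y$ is rejected, insert first a cut with $s_i(y)\le0$. By (1), $s_i(\hat y)\le\beta\|a_i\|_*<\nu(a_i)$, so Step 2 makes an add. This can happen at most $K+1$ times. ∎

### Comments

1. The **depth** of the cuts enters no bound. A single cut can cause many operations, so the cost per cut is amortized.
2. Corollary 2 does not refute the conjecture of [8]. Its worst-case number of calls, multiplied by its work per call, is still about $m^3$.
3. The lower bound of [9] does not apply, since the outputs need not be close to the least squares center in norm.
4. The constants are large and the method relies on fast matrix multiplication. We make no claim about bit complexity or practical speed.

## 7 Conclusions

- For box-bounded linear inequalities, strict feasibility can be restored after dense, arbitrarily deep and adaptively chosen cuts in **subquadratic amortized time**, until no ball of radius $\epsilon$ is left. The guarantee holds with high probability in exact real arithmetic.
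- The proof combines a center that needs only **constraint-by-constraint accuracy** with a **low rank renewal** of Gaussian samples.
- We do not know the best exponent, or whether a deterministic method can be subquadratic.
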